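\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\tV}{\tilde V}
\newcommand{\tZ}{\tilde Z}
\newcommand{\sm}{\mathsf m}
\newcommand{\one}{\mathbf 1}

\title{The exponential Hopfield model at positive temperature:\\ replica symmetry breaking and aging among memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albanese, Alessandrelli, Barra and Sollich introduced a binary associative network whose cost function is a sum of exponentials of quadratic losses. They analyzed it at zero temperature and asked what role replica symmetry breaking plays in it. We answer this question for $P=e^{\alpha N+o(N)}$ independent uniform patterns, $0<\alpha<\ln2$. Outside a countable set of loads, we compute the free energy at every temperature for which the noise is at most extensive, and the overlap distribution away from the transition lines. Below an explicit saturation load, replica symmetry holds at all positive temperatures. At saturation, where a typical pattern is still stable, it breaks in one step at low temperature, with Poisson--Dirichlet weights. Above saturation, with rescaled temperature, the thermodynamics is that of the random energy model. In the last two regimes we prove that heat-bath and Metropolis dynamics age according to the arcsine law on an explicit set of exponential time scales. At saturation the traps can be the stored patterns themselves, and the aging exponent can be a sawtooth function of the logarithm of time. We also show that, exponentially below saturation, any fixed positive temperature shrinks the basin of a typical pattern to logarithmic radius.
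\end{abstract}

\section{Introduction}

The analysis of Hopfield's network \cite{Hop} by Amit, Gutfreund and Sompolinsky \cite{AGS} set the standard for what it means to understand an associative memory. One wants a phase diagram in noise and load that locates the retrieval states and the spin glass competing with them. For the pairwise network the free energy has only lately been identified rigorously \cite{Ali}. With $p$-body Hebbian couplings the capacity rises to order $N^{p-1}$ \cite{Gar,KH}, and a spin-glass transition was established in \cite{BN}.

Exponential interactions give exponential capacity, for binary neurons \cite{Dem} and for real ones \cite{Ram}. Lucibello and M\'ezard \cite{LM} found the zero-temperature thresholds of the real-valued model by viewing the sum over patterns, at a fixed network state, as a random energy model (REM) \cite{Der}. Thermal noise in that log-sum-exp model has since been studied by physics methods \cite{PPS,OT}. Albanese, Alessandrelli, Barra and Sollich \cite{AABS} proposed a binary cost function without the logarithm. The logarithm is immaterial at zero temperature, but at positive temperature its removal gives a different system, in which one spin flip can change the energy extensively. They estimated the capacity by a Gaussian approximation and closed by asking about replica symmetry breaking (RSB). They reported preliminary signs that RSB matters little in the retrieval region, and named the REM as the glassy analogue of their network.

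In this paper we give a rigorous positive-temperature theory of that model, for independent uniform patterns. The starting point is an exact version of the signal-to-noise decomposition (Sec.~\ref{s:noise}). After a slight smoothing, the noise has the same joint \emph{density} as an explicit correlated Gaussian field, up to a factor $1+o(1)$, on any set of $e^{cN}$ configurations with $c$ small. As a first use, we show that exponentially below saturation the basin of a typical pattern has only logarithmic radius at any fixed positive temperature (Sec.~\ref{s:attr}).

We then solve the equilibrium problem, apart from countably many loads and, for the overlaps, the transition lines (Sec.~\ref{s:eq}). In terms of the storage parameter $\gamma$ of \cite{AABS}, there is no RSB when $N\gamma\to0$. One-step RSB appears when $\gamma$ is of order $1/N$. This is \emph{inside} the retrieval region, which \cite{AABS} estimates to extend to $\gamma$ of order $1/\ln N$.

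Finally we follow the network after a quench, at and above saturation (Sec.~\ref{s:aging}). On an explicit set of exponential time scales its two-time overlaps are those of Bouchaud's trap model \cite{Bou}. The closest earlier results are those of \v{C}ern\'y and Wassmer \cite{CW} and Gayrard \cite{Gay} for Metropolis dynamics with independent Gaussian energies, and of Ben Arous, Bovier and \v{C}ern\'y \cite{BBC} for correlated Gaussian energies with rates that ignore the arrival state; see also the simulations in \cite{BAB}. Here the rates are the usual ones, the energies are correlated and non-Gaussian, and memories compete with spurious states as traps. The geometric estimates are in the Appendix.

\section{Exponential Hopfield model: positive-temperature theory}

Let $\Sigma=\{-1,1\}^N$, whose elements we call sites. Write $d$ for the Hamming distance, $q=1-2d/N$ for the overlap, and $|B_j|$ for the volume of a ball of radius $j$. The patterns $\xi^1,\dots,\xi^P$ are independent and uniform on $\Sigma$, and $m_\mu=q(\sigma,\xi^\mu)$. For fixed $\lambda>0$ the cost function of \cite{AABS}, whose main case is $\lambda=1$, is
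\begin{equation}
\cH(\sigma)=-N\sum_{\mu=1}^Pe^{\lambda N(m_\mu-1)}=-N\sum_{\mu=1}^Pz^{d(\sigma,\xi^\mu)},\qquad z=e^{-2\lambda}.
\end{equation}
The control parameters are the inverse temperature $\beta_N$ and the storage
\[
g_N=NP\Big(\frac{1+z^2}{2}\Big)^N=\frac{1+z^2}{2}\,N\gamma .
\]
Throughout the paper we assume
\begin{equation}\label{ass}
\tfrac1N\ln P\to\ln2-a,\quad 0<a<\ln2,\qquad \beta_N\to\beta<\infty,\qquad v_N:=\beta_N^2g_N\to v<\infty .
\end{equation}
This covers three regimes.
\begin{itemize}
\item \emph{Below saturation:} $g_N\to0$ and $\beta_N=\beta>0$. Then $v=0$.
\item \emph{At saturation:} $g_N\to g\in(0,\infty)$ and $\beta_N=\beta>0$. Then $a=\ln(1+z^2)$ and $v=\beta^2g$.
\item \emph{Above saturation:} $g_N\to\infty$. Energies are superextensive, so we take $\beta_N=\sqrt{v/g_N}$ with $v>0$. Then $\beta=0$.
\end{itemize}

Given a landscape $X:\Sigma\to\mathbb R$, give each edge of the cube the conductance
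\[
\mathsf c_X(\sigma,\sigma')=\big(e^{-X(\sigma)}+e^{-X(\sigma')}\big)^{-1}\ \text{(heat bath)}\quad\text{or}\quad e^{X(\sigma)}\wedge e^{X(\sigma')}\ \text{(Metropolis)},
\]
and put $\cE_X(f)=\sum_{\rm edges}\mathsf c_X(\sigma,\sigma')(f(\sigma)-f(\sigma'))^2$. The neural dynamics $\sigma(t)$ jumps from $\sigma$ to a neighbor $\sigma'$ at rate $e^{-X(\sigma)}\mathsf c_X(\sigma,\sigma')$, with $X=-\beta_N\cH$. All results hold for both rules.

We write w.h.p.\ for ``with probability tending to one''. An event is \emph{negligible} if its probability is $O(e^{-LN})$ for every $L$. It remains so after conditioning on boundedly many patterns. We use small constants $\eta_0,\eta_1,\eta$, chosen in this order after the parameters of each statement. The positive constants $c,C$ do not depend on $N$ or $\eta$.

\subsection{Patterns as signal and noise}\label{s:noise}

Set $r=\lfloor\eta_0N\rfloor$, $M=e^{\eta_1N}$ and $\ell=\lceil\ln^2N\rceil$. For small $\eta_0,\eta_1$ and large $N$,
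\begin{equation}\label{sparse}
P2^{-N}M|B_{2r}|\le e^{-aN/2}.
\end{equation}
With $d_\mu=d(\sigma,\xi^\mu)$, define the signal $W$ and the noise $V=\sum_\mu X_\mu$ by
\[
W(\sigma)=\beta_NN\sum_\mu z^{d_\mu}\one_{d_\mu\le r},\qquad X_\mu(\sigma)=\beta_NN\big(z^{d_\mu}\one_{d_\mu>r}-\E[z^{d_\mu}\one_{d_\mu>r}]\big).
\]
The landscape $U=V+W$ differs from $-\beta_N(\cH-\E\cH)$ by the constant $\E W=o(1)$. Factorizing over neurons gives
\[
\E\, z^{d(\sigma,\xi)+d(\sigma',\xi)}=\Big(\frac{1+z^2}2\Big)^N\rho^{d(\sigma,\sigma')},\qquad
\big(\E z^{d(\sigma,\xi)}\big)^2=\Big(\frac{1+z^2}2\cdot\frac{1+\rho}2\Big)^N,\qquad\rho=\frac{2z}{1+z^2}<1 .
\]
Together with \eqref{sparse}, this shows that $V$ has covariance $Nv_N\rho^{d(\sigma,\sigma')}+O(e^{-cN})$.

Let $Z$ be the centered Gaussian field with covariance exactly $Nv_N\rho^{d}$. Let $\zeta(\sigma)$ be independent auxiliary variables with density $N^3/(\pi\cosh N^3t)$, and put $\tV=V+\zeta$ and $\tZ=Z+\zeta$. The event $\max|\zeta|>1/N$ is negligible. Let $\varphi_S$ be the joint density of $\tZ$ on $S\subset\Sigma$.

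\begin{lemma}\label{l:gauss}
Let $S_1,\dots,S_n$ have at most $2M$ sites in total and mutual distances greater than $r$. If the total number of sites is bounded, distances greater than $\ell$ suffice. Conditionally on the values of boundedly many specified patterns, the density of $\tV$ on $\bigcup S_i$ is $(1+o(1))\prod_i\varphi_{S_i}$. The error is uniform in the sets, the conditioning and the argument of the density.
\end{lemma}

\begin{proof}
We use Lindeberg's replacement method with relative errors. Let $S=\bigcup S_i$. The density at $t$ is $\E G(V)$, where $G(y)=\prod_{\sigma\in S}N^3/(\pi\cosh N^3(t_\sigma-y_\sigma))$. Put $\|w\|=N^3\sum_S|w_\sigma|$. The first three derivatives of $\ln\cosh$ are bounded by $1$. Hence $|\ln G(y+w)-\ln G(y)|\le\|w\|$ and $|\partial_\sigma\partial_{\sigma'}G|\le2N^6G$, and the second-order Taylor expansion of $G(y+w)$ has error at most $G(y)\|w\|^3e^{\|w\|}$.

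Let $Z'$ consist of independent copies of $Z$ on the sets $S_i$, and write $Z'=\sum_{\mu\le P}Y_\mu$ with i.i.d.\ Gaussian $Y_\mu$. The covariances of $V$ and $Z'$ differ entrywise by at most some $\Delta$ with $N^6|S|^2\Delta\to0$, if $\eta_1$ is small. We have $\|X_\mu\|\le CN^4Mz^r=o(1)$, and each coordinate of $X_\mu$ or $Y_\mu$ has variance at most $CN/P$. So, for every $y$, the ratios $\E G(y+X_\mu)/G(y)$ and $\E G(y+Y_\mu)/G(y)$ are $1+o(1)$, and they differ by at most
\[
\frac CP\Big(N^6|S|^2\Delta+N^{11}M^3(z^r+P^{-1/2})\Big)=o(1/P).
\]
Replacing the $P$ summands one at a time gives $\E G(V)=(1+o(1))\E G(Z')$. Finally, deleting boundedly many summands changes $\ln G$ by $o(1)$, which disposes of the conditioning.
\end{proof}

The \emph{order} $k(\sigma)$ of a site is the number of patterns within distance $\ell$ of it. A site is \emph{pure} if every pattern within distance $r$ equals it. A pure site of order $0$ is thus far from all patterns, and one of order $k\ge1$ is a pattern drawn exactly $k$ times. By \eqref{sparse}, for every $L$ there is $k_0$ such that, outside probability $e^{-LN}$, no ball of radius $2r$ holds more than $k_0$ patterns. On this event
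\begin{equation}\label{Wbound}
W(\sigma)\le\beta k(\sigma)N+o(N),
\end{equation}
and the bound improves by $\beta(1-z)N$ if one of those $k(\sigma)$ patterns differs from $\sigma$.

A \emph{seed} of order $k$ is a pair $(\sigma,I)$, where $I$ is a set of $k$ labels and $\xi^\mu=\sigma$ for all $\mu\in I$. Their expected number is $n_k=\binom Pk2^{N(1-k)}=e^{Ns_k+o(N)}$, where $s_k=\ln2-ka$. Given one seed, the expected number of seeds of the same order at any given site is at most $2^k$. For $h\ge0$ put
\[
s(k,h)=s_k-\frac{h^2}{2v},\qquad\Omega(k,h)=\{\sigma:\ k(\sigma)\ge k,\ \tV(\sigma)_+\ge hN\},
\]
where $u_+=\max(u,0)$. If $v=0$, we read $h^2/2v$ as $0$ for $h=0$ and as $\infty$ otherwise.

\begin{lemma}\label{l:count}
(i) $\E|\Omega(k,h)|\le e^{Ns(k,h)+o(N)}$. Requiring more than $k$ patterns within distance $r$ multiplies this bound by $e^{-aN/2}$.

(ii) The expected number of pairs in $\Omega(k,h)\times\Omega(k',h')$ with $d>2\ell$ and $|q|>\epsilon$ is at most $e^{N(s(k,h)+s(k',h')-\epsilon^2/2)+o(N)}$.

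(iii) If $s(k,h)>0$, then w.h.p.\ at least $e^{Ns(k,h)-o(N)}$ sites have $U\ge(\beta k+h)N-o(N)$.
\end{lemma}

\begin{proof}
For (i), sum over the labels and positions of the nearby patterns, and apply Lemma~\ref{l:gauss} conditionally on them. For (ii), do the same at both sites. They use different patterns, and at most a fraction $2e^{-N\epsilon^2/2}$ of all pairs have $|q|>\epsilon$. For (iii), let $\mathcal N$ count the seeds with $\tV\ge hN$. Lemma~\ref{l:gauss} gives $\E\mathcal N=e^{Ns(k,h)+o(N)}$ and $\E\mathcal N^2\le(1+o(1))(\E\mathcal N)^2+C|B_\ell|\E\mathcal N$. Apply Chebyshev's inequality, and note that w.h.p.\ no site carries more than $2^{k_0}$ seeds.
\end{proof}

Suppose $v>0$, $h>0$ and $\sigma\ne\sigma'$. Lemma~\ref{l:gauss} and the Gaussian tail of $Z(\sigma)+Z(\sigma')$ also give, under the same conditioning,
\begin{equation}\label{pair}
\PP\big(\tV(\sigma)\ge hN,\ \tV(\sigma')\ge hN\big)\le\exp\Big(-\frac{2}{1+\rho}\cdot\frac{h^2}{2v}N+o(N)\Big).
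\end{equation}

The next lemma, proved in the Appendix, describes the geometry. Write $\sm_X=e^X\wedge1$, and let $\bar f$ be the $\sm_X$-weighted mean of $f$. Call $X$ \emph{$\Lambda$-tame} if
\begin{itemize}
\item[(T1)] each connected component of $\{|X|>\ln\Lambda\}$ has Hamming diameter at most $\ln N$;
\item[(T2)] $\sum_\sigma\sm_X(\sigma)(f(\sigma)-\bar f)^2\le\Lambda\,\cE_X(f)$ for all $f$.
\end{itemize}

\begin{lemma}\label{l:tame}
There is a deterministic $\Lambda$ with $N^{2/3}\le\ln\Lambda=o(N)$ such that, outside a negligible event, $\tV$ and $\tZ$ are $\Lambda$-tame and $U$ satisfies (T1). In particular the components in (T1) have at most $\Lambda$ sites.
\end{lemma}

\subsection{Patterns as attractors}\label{s:attr}

We first check that saturation lies within the retrieval region, and see what thermal noise does to the basins.

\begin{proposition}\label{p:basin}
Assume \eqref{ass} with $\beta_N=\beta>0$.

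(a) W.h.p.\ $\xi^1$ is a strict local minimum of $\cH$. For each $\delta>0$, w.h.p.\ the dynamics started at $\xi^1$ stays within distance $\ln N$ of it up to time $e^{(\beta-\delta)N}$.

(b) Suppose also that $a>\ln(1+z^2)$, and let
\[
d_N=\frac1{2\lambda}\ln\frac{\beta(1-z)N}{\ln N}.
\]
From any site within distance $d_N-1$ of $\xi^1$, w.h.p.\ the dynamics reaches $\xi^1$ by time $\ln N$. From any site at distance at least $d_N+1$, w.h.p.\ it does not reach $\xi^1$ by time $e^{cN}$.
\end{proposition}

\begin{proof}
W.h.p.\ no other pattern is within distance $2r$ of $\xi^1$, so $W=\beta Nz^d$ at distance $d\le r$ from it.

(a) By Lemma~\ref{l:gauss}, w.h.p.\ $|V|\le N^{2/3}$ at $\xi^1$ and its neighbors. This gives the first claim. The edges leaving the component of $\xi^1$ in $\{|U|>\ln\Lambda\}$ have total conductance at most $N\Lambda^2$. Since $e^U$ is an invariant measure, the expected number of exits by time $t$ is at most $tN\Lambda^2e^{-U(\xi^1)}$. This gives the second.

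(b) Now $v_N$ is exponentially small, so w.h.p.\ $\max|V|=o(1)$. At distance $1\le d<r$ the inward rate is at least $d/3$. The ratio of the outward to the inward rate is within a factor $6$ of $\frac{N-d}{d}e^{-\beta N(1-z)z^d}$. For $d\le d_N-1$ this ratio is at most $6N^{1-1/z}$. So w.h.p.\ all jumps are inward, and they take time $O(\ln\ln N)$ in probability.

For $d_N+1\le d\le\ell$ the ratio tends to infinity, and for $\ell<d<r$ it exceeds $2$. Compare with a birth-and-death chain. The probability of getting below distance $d_N+1$ before reaching distance $r$ is $o(1)$, and from distance $r-1$ it is at most $2^{-r/2}$. The expected number of jumps by time $t$ is at most $Nt$, so the claim follows.
\end{proof}

\subsection{The equilibrium regime}\label{s:eq}

For integers $0\le k\le k_{\max}=\lfloor\ln2/a\rfloor$, define
\begin{equation}
A_k=\beta k+\begin{cases}s_k+v/2,&v\le2s_k,\\ \sqrt{2vs_k},&v>2s_k.\end{cases}
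\end{equation}
Replicas are independent samples from the Gibbs measure, which is proportional to $e^{-\beta_N\cH}$. The Poisson--Dirichlet law $\mathrm{PD}(x)$ is that of the ranked, normalized points of a Poisson process with intensity $y^{-1-x}dy$ on $(0,\infty)$.

\begin{theorem}\label{t:eq}
Assume \eqref{ass}, and that $\ln2/a$ is not an integer.

(a) In probability, $\frac1N\ln\sum_\sigma e^{-\beta_N(\cH(\sigma)-\E\cH)}\to\max_kA_k$.

(b) If $v<2s_k$ for every maximizing $k$, the overlap of two replicas tends to $0$ in probability.

(c) Suppose the maximizer $k$ is unique and $v>2s_k$, and put $x=\sqrt{2s_k/v}$. Then the Gibbs measure concentrates on pure sites of order $k$, and its ranked weights converge in law to $\mathrm{PD}(x)$. The averaged overlap distribution converges to $x\delta_0+(1-x)\delta_1$.
\end{theorem}

\begin{proof}
With Lemma~\ref{l:gauss} available, we can follow the classical treatment of the REM \cite{Der,Bov} order by order.

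(a) On $\{h\ge0:s(k,h)\ge0\}$, the function $\beta k+h+s(k,h)$ has maximum $A_k$, attained only at $h_k=\min(v,\sqrt{2vs_k})$. Lemma~\ref{l:count}(iii) with $h\uparrow h_k$ gives the lower bound; take $h=0$ if $v=0$.

W.h.p.\ $k(\sigma)\le k_0$ and $|\tV|\le CN$ everywhere. Cut $\Sigma$ into finitely many classes according to $k(\sigma)$ and a fine grid of values $h$ of $\tV_+/N$. By Lemma~\ref{l:count}(i) and Markov's inequality, w.h.p.\ each class has at most $e^{Ns(k,h)+o(N)}$ sites, and it is empty if $s(k,h)<0$. With \eqref{Wbound} this gives the upper bound. It also shows that, for each $\eta>0$, the Gibbs measure concentrates on sites whose order $k$ is a maximizer and which lie in the window $|\tV_+/N-h_k|\le\eta$.

(b) Each such site has Gibbs weight at most $e^{-N(s(k,h_k)-2\eta)}$, and $s(k,h_k)=s_k-v/2>0$. Since $|B_{2\ell}|=e^{o(N)}$, pairs with $d\le2\ell$ have vanishing total weight. By Lemma~\ref{l:count}(ii), the remaining pairs with $|q|>\epsilon$ have weight at most $e^{N(C\eta-\epsilon^2/2)}$ w.h.p. Take $\eta$ small.

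(c) Now $h_k=xv$ and $s(k,h_k)=0$. By Lemma~\ref{l:count}(i), w.h.p.\ no site of $\Omega(k,h_k-\eta)$ has more than $k$ patterns within distance $r$. If $k\ge1$ then $\beta>0$, and the sites of order $k$ in the window with an off-center pattern have total weight at most $e^{N(C\eta-\beta(1-z))}$. So the Gibbs measure concentrates on the seeds of order $k$ in the window. These are pure, and $U=\tV+k\beta_NN+o(1)$ on them.

Let $\varphi$ be the density of $Z(\sigma)$, and choose $b_N=h_kN+o(N)$ with $n_k\varphi(b_N)=1$. Then
\[
n_k\varphi(b_N+u)=e^{-x_Nu-u^2/(2Nv_N)},\qquad x_N\to x .
\]
Consider the factorial moments of the points $u=\tV(\sigma)-b_N$, indexed by seeds, on a half-line $[-K,\infty)$. Split a tuple of distinct seeds into clusters by linking sites within distance $\ell$. By Lemma~\ref{l:gauss} the clusters factorize. A cluster with two different sites contributes at most $e^{Ns_k(1-2/(1+\rho))+o(N)}\to0$, by \eqref{pair}. A cluster of several seeds on one site contributes at most $e^{-aN+o(N)}$. Only singletons survive, so the points converge to a Poisson process of intensity $e^{-xu}du$.

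The expected sum of $e^u$ over points of the window below $-K$ is at most $Ce^{-(1-x_N)K}+o(1)$. The normalized weights therefore converge to $\mathrm{PD}(x)$. By the cluster bound and Lemma~\ref{l:count}(ii), distinct seeds above $-K$ have overlap $o(1)$. Finally, the squared weights of $\mathrm{PD}(x)$ have expected sum $1-x$.
\end{proof}

\begin{remark}
Below saturation, (b) applies at every temperature. The limit in (a) is $\ln2+k_{\max}(\beta-a)_+$, with a first-order transition at $\beta=a$. At saturation, (c) applies whenever $\beta>\sqrt{2\ln2/g}$, except for the finitely many $g$ at which $k+\sqrt{2gs_k}$ has two maximizers. For $\lambda=1$ we have $\ln2/a\approx38.19$ there, so the theorem covers the main model of \cite{AABS}. Above saturation the maximizer is $k=0$, and $A_0$ is Derrida's formula.
\end{remark}

\subsection{The aging regime}\label{s:aging}

Suppose $v>0$ and define, for $u\ge0$,
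\begin{equation}\label{J}
J(u)=\min_{k=0,1,2,\dots}\Big\{ka+\frac{(u-\beta k)_+^2}{2v}\Big\}.
\end{equation}
By \eqref{Wbound} and Lemma~\ref{l:count}(i), w.h.p.\ at most $2^Ne^{-NJ(u)+o(N)}$ sites have $U\ge uN$. Call $\theta>0$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $J(\theta)<\ln2$;
\item[(A2)] at $u=\theta$ the minimum in \eqref{J} is attained at a single $k$, and $x:=(\theta-\beta k)/v\in(0,1)$;
\item[(A3)] $u-J(u)<\theta-J(\theta)$ for all $0\le u<\theta$.
\end{itemize}
Condition (A1) says that wells of depth $\theta N$ exist, and (A3) that they outweigh the shallower ones.

\begin{theorem}\label{t:aging}
Assume \eqref{ass} with $v>0$. Let $\theta$ be admissible, with $k$ and $x$ as in (A2), and let $t_N$ be deterministic with $\frac1N\ln t_N\to\theta$. Let $\mathbf P$ be the law, given the patterns, of the dynamics started from the uniform distribution. Then for every $\omega>0$, in probability over the patterns,
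\begin{equation}\label{arcsine}
\mathbf P\big(\sigma(t_N)=\sigma((1+\omega)t_N)\big)\to\Pi_x(\omega):=\frac{\sin\pi x}{\pi}\int_0^{1/(1+\omega)}u^{x-1}(1-u)^{-x}\,du .
\end{equation}
In the same sense, the law of the overlap of these two states tends to $\Pi_x(\omega)\delta_1+(1-\Pi_x(\omega))\delta_0$, and $\mathbf P(\sigma(t_N)\text{ is pure of order }k)\to1$.
\end{theorem}

\begin{remark}
Above saturation $k=0$, and every $0<\theta<\min(v,\sqrt{2v\ln2})$ is admissible. This is the full range known for the REM \cite{Gay}.

At saturation, suppose for instance that $2ag\ge1$ and $\beta>a+1/(2g)$. Then all but finitely many $\theta$ with $J(\theta)<\ln2$ are admissible. The order jumps from $k$ to $k+1$ at $\theta=\beta(k+ag+\frac12)$. At each jump $x$ drops from $(a+\frac1{2g})/\beta$ to $(a-\frac1{2g})/\beta$, and in between it grows linearly. For $\lambda=1$, $g=50$ and $\beta=0.1$, the network ages among spurious states for $\theta<0.140$, and among singly stored patterns for $0.141<\theta<0.240$. Later it ages among repeated patterns.
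\end{remark}

The neighbors of a deep site are themselves extensively deep, so the escape time is not a single holding time. The following proposition, proved in the Appendix, gives each trap an effective conductance $p_\sigma$ to the bulk and a lifetime $y_\sigma$.

\begin{proposition}\label{p:traps}
Under the hypotheses of Theorem~\ref{t:aging}, put $s=\ln2-J(\theta)$. There is a deterministic $\Phi=e^{sN+o(N)}$, and w.h.p.\ there are a set $T$ of pure sites of order $k$, weights $p_\sigma>0$ on $T$, and a probability $\nu$ within total variation $o(1)$ of uniform, with the following properties. Write
\[
\pi=\frac{e^U}{t_N\Phi},\qquad\mathcal D=\frac{\cE_U}\Phi,\qquad y_\sigma=\frac{\pi(\sigma)}{p_\sigma},\qquad T_K=\{\sigma\in T:K^{-1}\le y_\sigma\le K\}.
\]
Limits are in probability, and the errors in (P3) and (P4) are uniform.
\begin{itemize}
\item[(P1)] $\sum_Tp_\sigma F(y_\sigma)\to\int_0^\infty F(y)y^{-1-x}dy$ for continuous $F$ with $|F(y)|\le C(1\wedge y)$.
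\item[(P2)] $\sum_{\sigma,\sigma'\in T_K}p_\sigma p_{\sigma'}q(\sigma,\sigma')^2\to0$ for each $K$.
\item[(P3)] $\sum_Tp_\sigma(f(\sigma)-\nu f)^2\le(1+o(1))\mathcal D(f)$ for all $f:\Sigma\to\mathbb R$.
\item[(P4)] There is $T^0\subset T$ with $\sum_{T^0}p_\sigma\to0$ and the following property. For all $f^*:T\to[-1,1]$ and $|b|\le1$, some $f:\Sigma\to[-1,1]$ agrees with $f^*$ on $T\setminus T^0$, vanishes on $T^0$, and satisfies
\[
\nu f=b+o(1),\qquad\sum_{\Sigma\setminus T}\pi f^2=o(1),\qquad\mathcal D(f)\le(1+o(1))\sum_Tp_\sigma(f^*(\sigma)-b)^2+o(1).
\]
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:aging}]
Passing to subsequences, we may treat the limits in Proposition~\ref{p:traps} as deterministic. We may also start from $\nu$. Measure time in units of $t_N$. The semigroup $e^{-t\cL}$ is then self-adjoint on $L^2(\pi)$, with Dirichlet form $\mathcal D$. We compare it with a trap model through resolvents, a viewpoint developed for metastability in \cite{LMS}.

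\emph{The trap model.} Put $n=\sum_Tp_\sigma$, which diverges by (P1), and $\nu^*=p/n$. The trap model visits i.i.d.\ sites of law $\nu^*$, and waits at $\sigma$ for an exponential time of mean $y_\sigma$. Its semigroup $e^{-t\cL^*}$ is self-adjoint on $L^2(T,\pi)$, with form $\min_b\sum_Tp_\sigma(f(\sigma)-b)^2$. By (P1), the sum of the first $\lfloor nu\rfloor$ waiting times has Laplace transform
\[
\Big(1-\frac1n\sum_Tp_\sigma\frac{wy_\sigma}{1+wy_\sigma}\Big)^{\lfloor nu\rfloor}\to e^{-C_xuw^x}.
\]
These sums of i.i.d.\ variables therefore converge, in the Skorokhod $J_1$ topology, to an $x$-stable subordinator. By the Dynkin--Lamperti arcsine law \cite[Ch.~III]{Ber}, its range misses $[1,1+\omega]$ with probability $\Pi_x(\omega)$, and misses any fixed positive time almost surely.

For large $K'$, with probability close to $1$, at most $K'n$ steps occur by time $1+\omega$, and the waiting times straddling $1$ and $1+\omega$ exceed $1/K'$. Among the first $K'n$ steps, the expected number with such a waiting time and a site outside $T_K$ is at most $K'\sum_{T\setminus T_K}p_\sigma e^{-1/(K'y_\sigma)}$. By (P1) this is small for large $K$. So both states lie in $T_K$ with probability close to $1$. By (P2), two different steps landing in $T_K$ have overlap $o(1)$. Hence, for the trap model, both the probability of equal states and the mean of $q^2$ tend to $\Pi_x(\omega)$.

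\emph{Resolvents.} Fix $K$, $w>0$ and $b_0\in\mathbb R$. Let $F,G$ be arbitrary uniformly bounded sequences of functions supported in $T_K$, and let $\langle\cdot,\cdot\rangle$ be the product of $L^2(\pi)$. Define
\begin{align*}
Q&=\sup_{f:\Sigma\to\mathbb R}\big\{2b_0\,\nu f+2\langle G,f\rangle-\mathcal D(f)-w\langle f,f\rangle\big\},\\
Q^*&=\sup_{f:T\to\mathbb R,\ b\in\mathbb R}\Big\{2b_0b+2\langle G,f\rangle-\sum_Tp_\sigma(f(\sigma)-b)^2-w\langle f,f\rangle\Big\}.
\end{align*}
The optimizer of $Q^*$ satisfies
\[
f(\sigma)=\frac{b+y_\sigma G(\sigma)}{1+wy_\sigma},\qquad b\sum_T\frac{p_\sigma wy_\sigma}{1+wy_\sigma}=b_0+\sum_T\frac{p_\sigma y_\sigma G(\sigma)}{1+wy_\sigma}.
\]
By (P1), this optimizer and $Q^*$ are bounded. Property (P3) gives $Q\le(1+o(1))Q^*$, and (P4) applied to the rescaled optimizer gives $Q\ge Q^*-o(1)$.

Both $Q$ and $Q^*$ are quadratic forms in $(b_0,G)$. At $b_0=0$ they equal $\langle G,(w+\cL)^{-1}G\rangle$ and $\langle G,(w+\cL^*)^{-1}G\rangle$. The coefficients of $2b_0$ are $\nu(w+\cL)^{-1}G$ and $\nu^*(w+\cL^*)^{-1}G$. By polarization, the Laplace transforms in $t$ of
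\begin{equation}\label{diffs}
\langle F,e^{-t\cL}G\rangle-\langle F,e^{-t\cL^*}G\rangle\qquad\text{and}\qquad\nu e^{-t\cL}G-\nu^*e^{-t\cL^*}G
\end{equation}
tend to zero.

\emph{Fixed times.} The functions in \eqref{diffs} are bounded, since $\pi(T_K)=O(1)$. Taking $G=0$ and $b_0=w=1$ shows that $(1+\cL)^{-1/2}(\nu/\pi)$ and $(1+\cL^*)^{-1/2}(\nu^*/\pi)$ are bounded in $L^2(\pi)$. By the spectral theorem, the derivatives of \eqref{diffs} are then bounded on compact subsets of $(0,\infty)$. The Arzel\`a--Ascoli theorem and uniqueness of Laplace transforms show that \eqref{diffs} tends to zero for each $t>0$. The convergence is uniform in $F$ and $G$, because the sequences were arbitrary.

It follows that $Fe^{-\omega\cL}G-Fe^{-\omega\cL^*}G$ tends to zero in $L^1(\pi)$, and hence in $L^2(\pi)$, being bounded. The functional $\nu^*e^{-\cL^*}$ has bounded norm on $L^2(\pi)$. Therefore
\[
\nu e^{-\cL}\big(Fe^{-\omega\cL}G\big)=\nu^*e^{-\cL^*}\big(Fe^{-\omega\cL}G\big)+o(1)=\nu^*e^{-\cL^*}\big(Fe^{-\omega\cL^*}G\big)+o(1).
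\]
Taking $G=\one_{T_K}$ in \eqref{diffs} shows that the neural dynamics is also in $T_K$ at both times, with probability close to $1$ for large $K$. This proves purity. It also extends the last display to all $F,G$ bounded by $1$, uniformly.

Both $\one_{\sigma=\sigma'}$ and $q(\sigma,\sigma')^2$ are averages of products $\chi(\sigma)\chi(\sigma')$ with $|\chi|=1$. For the first, take independent random signs $\chi(\sigma)$. For the second, take $\chi(\sigma)=\sigma_i\sigma_j$ with $i,j$ uniform. So the means of both tend to $\Pi_x(\omega)$, as in the trap model. Since $q^2\ge\one_{\sigma=\sigma'}$, this also determines the law of the overlap.
\end{proof}

\section{Conclusions}

The network of \cite{AABS} behaves as a family of random energy models, indexed by the number of times a configuration has been stored. Replica symmetry is exact while the noise is subextensive. It breaks in one step at low temperature once $\gamma$ reaches order $1/N$, where a typical pattern still has an exponentially long lifetime. The glass phase at saturation can consist of the memories themselves, whose degeneracy is lifted by the noise. The same mechanism governs aging after a quench.

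We have not treated the overlaps on the transition lines, the loads with $\ln2/a$ an integer in Theorem~\ref{t:eq}, or time scales that are not admissible. It would also be interesting to let $\lambda$ decrease with $N$. At $\lambda\asymp N^{-1/2}$ the kernel $\rho^{d}$ becomes that of a mixed $p$-spin model, so this should connect the present solution with richer forms of RSB.

\section{Appendix: Geometry of the landscape and of its traps}

\subsection{Proof of Lemma~\ref{l:tame}}

The weight $e^X\wedge1$, and the idea of rerouting paths through moderate sites, come from the work of \v{C}ern\'y and Wassmer on the REM \cite{CW}.

Fix $\delta>0$ and $L$. We prove the claims with $\Lambda=e^{C\delta N}$, for an absolute constant $C$, outside probability $O(e^{-LN})$. The lemma follows by letting $\delta\to0$ and $L\to\infty$ slowly. Each event in the union bounds below involves boundedly many sites, so Lemma~\ref{l:gauss} transfers the estimates from $\tZ$ to $\tV$.

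\emph{(T1).} A connected set of diameter at least $n$ contains sites $\sigma_0,\dots,\sigma_n$ with $d(\sigma_0,\sigma_i)=i$. For fixed $n$ there are $2^Ne^{o(N)}$ such sequences. Since $d(\sigma_i,\sigma_j)\ge|i-j|$, the covariance matrix of $Z$ on them has norm at most $Nv_N(1+\rho)/(1-\rho)$. So the probability that $|\tZ|>\delta N$ at half of them is at most $4^{n+1}e^{-cn\delta^2N}$, plus a negligible term. For large fixed $n$ this happens for no sequence, and all components have diameter less than $n$.

For $U$, note that $d(\sigma_i,\xi)\ge|i-d(\sigma_0,\xi)|$ gives $\sum_iW(\sigma_i)\le Ck_0N$. For large $n$, fewer than half of the $\sigma_i$ have $W>\delta N$. The same event therefore bounds the components of $\{|U|>3\delta N\}$.

\emph{(T2).} We may assume $|\tZ|\le L'N$ everywhere, for a suitable $L'$. Choose $j$ with $\rho^jL'\le\delta$. Take $\sigma,\sigma'$ with $d(\sigma,\sigma')\le2n+1$, and a geodesic $\Gamma$ between them. Choose disjoint sets $I_1,\dots,I_{n'}$, each of $j$ coordinates that are constant on $\Gamma$. Route $i$ flips the coordinates of $I_i$ one at a time, follows the translate of $\Gamma$, and then undoes the flips.

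Each site of route $i$ is obtained from some $\tau\in\Gamma$ by flipping a set $I\subset I_i$; call it $\tau^I$. Either $I=I_i$ or $\tau\in\{\sigma,\sigma'\}$. For disjoint $I,I'$, the residuals $Z(\tau^I)-\rho^{|I|}Z(\tau)$ and $Z(\tau'^{I'})-\rho^{|I'|}Z(\tau')$ are uncorrelated. So different routes have independent residuals. Except with probability $(Ce^{-c\delta^2N})^{n'}$, some route has all its residuals above $-\delta N$. Along that route
\[
\tZ\ge\min\{\tZ(\sigma),\tZ(\sigma'),0\}-3\delta N .
\]
For large fixed $n'$ this holds for all pairs at once. Routes have bounded length, and each edge lies on polynomially many of them. Writing $\sm,\cE$ for $\sm_{\tZ},\cE_{\tZ}$, Cauchy--Schwarz gives
\[
\sum_{d(\sigma,\sigma')\le2n+1}\big(\sm(\sigma)\wedge\sm(\sigma')\big)(f(\sigma)-f(\sigma'))^2\le e^{4\delta N}\cE(f).
\]
By the first part, each $\sigma$ has a site $\hat\sigma$ within distance $n$ with $\sm(\hat\sigma)\ge e^{-\delta N}$. Put $\hat f(\sigma)=f(\hat\sigma)$. The last display bounds both $\sum\sm(f-\hat f)^2$ and $\sum_{\rm edges}(\hat f(\sigma)-\hat f(\sigma'))^2$ by $e^{6\delta N}\cE(f)$. The ordinary Poincar\'e inequality of the cube, applied to $\hat f$, now gives (T2). \qed

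\subsection{Proof of Proposition~\ref{p:traps}}

Note that $s=s(k,xv)$ and $0<s<\ln2$. A \emph{candidate} is a seed $(\sigma,I)$ of order $k$ in the window $|\tV(\sigma)-xvN|\le\eta N$, where $\eta<xv/2$. The expected number of candidates is at most $e^{(s+C\eta)N}$.

\paragraph{Step 1: a cell around each candidate.}
Put $\varepsilon=M^{-1/2}$ and $\sm=\sm_{\tV}$. Define the local landscape
\[
X^\sigma=\tV+k\beta_NNz^{d(\sigma,\cdot)}\one_{d(\sigma,\cdot)\le r}.
\]
Let $\cE^\sigma$ be its Dirichlet form, and put $\mathsf Lf(\tau)=\sum_{\tau'\sim\tau}\mathsf c_{X^\sigma}(\tau,\tau')(f(\tau)-f(\tau'))$. We spread a unit mass from $\sigma$ by a divisible sandpile, in the sense of Levine and Peres \cite{LP}.

Start with $D=\{\sigma\}$. Let $\Psi$ vanish off $D$ and solve $\mathsf L\Psi=\delta_\sigma-\varepsilon\sm$ on $D$. Put $\nu_\sigma=\delta_\sigma-\mathsf L\Psi$. If $\nu_\sigma>\varepsilon\sm$ at some site, add one such site to $D$ and repeat. Ties are broken by a fixed order translated by $\sigma$.

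By the maximum principle, $\Psi$ is nonnegative and increases at each step. So $\nu_\sigma$ is always a probability, $D$ is connected, and $\varepsilon\sm(D)\le1$. At termination $\nu_\sigma\le\varepsilon\sm$. We abort if $|D|$ would exceed $M/(N+1)$. The \emph{cell} $S_\sigma$ is $D$ together with its neighbors, so $|S_\sigma|\le M$. At each stage the procedure has read $\tV$ only on the current cell. We can therefore apply Lemma~\ref{l:gauss} to it by summing over the possible cells.

Put $\kappa_\sigma=1/\cE^\sigma(\Psi)$ and $\psi_\sigma=\Psi/\Psi(\sigma)$. Since $\mathsf L\Psi\le0$ off $\sigma$, we have $0\le\psi_\sigma\le1$. For every $f$ we have $f(\sigma)-\nu_\sigma f=\cE^\sigma(\Psi,f)$, and in particular $\cE^\sigma(\Psi)\le\Psi(\sigma)$. Hence
\begin{equation}\label{two}
\cE^\sigma(\psi_\sigma)\le\kappa_\sigma,\qquad\kappa_\sigma(f(\sigma)-\nu_\sigma f)^2\le\cE^\sigma(f;S_\sigma),
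\end{equation}
where the last form uses only the edges inside $S_\sigma$. Also $\kappa_\sigma^{-1/2}$ is the norm of $\delta_\sigma-\nu_\sigma$ dual to $\cE^\sigma$.

Suppose $\tV$ is $e^2\Lambda$-tame. Then $D$ has at most $C\Lambda/\varepsilon$ sites outside the components in (T1). Each component meeting $D$ contains $\sigma$ or touches one of those sites. So $|D|\le e^{o(N)}/\varepsilon$, and the procedure does not abort. By (T2), any probability $\nu'\le\varepsilon'\sm$ satisfies
\begin{equation}\label{spread}
(\nu'f-\bar f)^2\le C\varepsilon'\Lambda\,\cE_{\tV}(f)\le C\varepsilon'\Lambda\,\cE^\sigma(f).
\end{equation}
We claim that
\begin{equation}\label{kappa}
\Lambda^{-5}\le\kappa_\sigma\le\Lambda^5 .
\end{equation}
For the lower bound, apply \eqref{spread} to $\nu_\sigma$ and to $\delta_\sigma\le\sm$. For the upper bound, let $D'$ be the ball of radius $\ell$ around $\sigma$, together with the components in (T1) that meet or touch it. Then $|D'|\le\Lambda^2$, and each edge leaving $D'$ has conductance at most $C\Lambda$. Since $\nu_\sigma(D')=o(1)$, it suffices to take $f=\one_{D'}$ in \eqref{two}.

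On the negligible event that the procedure aborts or \eqref{kappa} fails, we reset $\kappa_\sigma=1$.

\paragraph{Step 2: most cells are isolated.}
Call a candidate $(\sigma,I)$ \emph{crowded} if its cell is within distance $r$ of a pattern with label outside $I$, or of another candidate's cell. We claim that, for small $\eta$,
\begin{equation}\label{crowd}
\E\,\#\{\text{crowded candidates}\}\le e^{(s-c)N}.
\end{equation}

For a foreign pattern, condition on its position and use Lemma~\ref{l:gauss}. Summing over its label and position gains a factor $2P2^{-N}M|B_r|\le2e^{-aN/2}$. This also covers two candidates on one site.

For two candidates at distance between $1$ and $r+2$, inequality \eqref{pair} gains a fixed exponential factor. It beats $|B_{r+2}|$ when $\eta_0$ is small.

For two candidates at distance at least $r+3$, run their procedures one after the other. Each step lowers the distance between the current cells by at most one. If the final cells are within distance $r$, we can stop when the distance is exactly $r+1$. By Lemma~\ref{l:gauss}, this stop has at most twice the probability it would have if the two procedures read independent copies of $\tZ$. In that model the shapes of the final cells are independent, and their laws do not depend on the centers. Two given shapes are within distance $r+1$ for at most $M^2|B_{r+1}|$ relative positions. So the expected number of such pairs is at most $Ce^{2(s+C\eta)N}2^{-N}M^2|B_{r+1}|$. Since $s<\ln2$, this proves \eqref{crowd}.

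Let $T$ be the set of sites of uncrowded candidates. They are pure of order $k$, and their cells are disjoint. Outside a negligible event, $|U-X^\sigma|\le1/N$ on $S_\sigma$ for all $\sigma\in T$.

\paragraph{Step 3: the law of the lifetimes.}
Put $\hat y_\sigma=e^{X^\sigma(\sigma)}/(\kappa_\sigma t_N)$. For $F\ge0$ as in (P1), let $Y$ be the sum of $\kappa_\sigma F(\hat y_\sigma)$ over all candidates. By Lemma~\ref{l:gauss}, $\E Y$ is $(1+o(1))n_k$ times the expectation of one term, with $\tV$ replaced by $\tZ$.

Write $Z=R+h\rho^{d(\sigma,\cdot)}$, where $h=Z(\sigma)$ has density $\varphi$ and is independent of $R$. For fixed $(R,\zeta)$ we obtain functions $\kappa(h)$ and $\hat y(h)$. Given an integer $j$, call $(R,\zeta)$ \emph{good} if $\max|\zeta|\le1/N$ and, for every $h$ in the window,
\begin{itemize}
\item $\tZ$ is $e^2\Lambda$-tame;
\item $\tZ\ge\rho^jxvN/4$ within distance $j$ of $\sigma$.
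\end{itemize}
The second condition fails with probability at most $e^{-c_jN}$. The first fails with negligible probability, for the following reason. Since $\varphi\ge e^{-CN}$ on the window, Lemma~\ref{l:tame} shows that, outside a negligible event, the values of $h$ for which $\tZ$ is not $\Lambda$-tame have Lebesgue measure less than $1$. Changing a $\Lambda$-tame landscape by at most $1$ leaves it $e^2\Lambda$-tame.

For good $(R,\zeta)$ and $|h-h'|\le1$ in the window, we claim that
\begin{equation}\label{slow}
|\ln\kappa(h)-\ln\kappa(h')|\le\rho^j+o(1).
\end{equation}
By Thomson's principle, the squared dual norm of $\delta_\sigma-\nu_\sigma$ is the least energy of a unit flow from $\sigma$ to $\nu_\sigma$. Take the optimal flow at height $h$. It is acyclic, so it carries at most $1$ through each edge. Evaluate its energy at height $h'$. The edges within distance $j$ of $\sigma$ contribute at most $e^{-c_jN}$, and all other resistances change by a factor at most $e^{\rho^j}$. By \eqref{spread}, the measures $\nu_\sigma$ at the two heights differ by at most $C\sqrt{\varepsilon\Lambda}$ in dual norm. Both additive errors are exponentially small. So \eqref{kappa} and symmetry in $h,h'$ give \eqref{slow}.

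Now let $j\to\infty$ so slowly that $c_jN$ dominates $\ln\Lambda$ and the $o(N)$ terms below, none of which depends on $j$. For good $(R,\zeta)$, \eqref{kappa} shows that $\ln\hat y(h)=h-xvN+o(N)$. By \eqref{slow} there is then $h_0=xvN+o(N)$ in $N^{-1}\mathbb Z$ with $\hat y(h_0)=1+o(1)$. Uniformly for $h_0+u$ in the window,
\[
\frac{\kappa(h_0+u)}{\kappa(h_0)}=e^{o(1)(1+|u|)},\qquad\hat y(h_0+u)=e^{u+o(1)(1+|u|)},\qquad\frac{\varphi(h_0+u)}{\varphi(h_0)}=e^{-(x+o(1))u-u^2/(2Nv_N)}.
\]
Since $0<x<1$, dominated convergence gives, uniformly over good $(R,\zeta)$,
\[
\int_{\rm window}\kappa F(\hat y)\varphi\,dh=\kappa(h_0)\varphi(h_0)\Big(\int_{\mathbb R}F(e^u)e^{-xu}du+o(1)\Big).
\]
Here $\kappa(h_0)\varphi(h_0)=e^{-x^2vN/2+o(N)}$. For any $(R,\zeta)$ with $\max|\zeta|\le1/N$, the bound $F(y)\le Cy^x$ shows that the left side is at most $e^{-x^2vN/2+o(N)}$. So the pairs that are not good do not contribute. With $\Phi=n_k\E[\kappa(h_0)\varphi(h_0);\text{good}]=e^{sN+o(N)}$, we obtain
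\[
\frac{\E Y}\Phi\to\int_0^\infty F(y)y^{-1-x}dy .
\]

Let $Y'$ be the part of $Y$ coming from $T$. By \eqref{kappa} and \eqref{crowd}, $\E Y'=\E Y-o(\Phi)$. Distinct sites of $T$ have cells at distance greater than $r$. Summing over pairs of such cells, Lemma~\ref{l:gauss} gives $\E Y'^2\le(1+o(1))(\E Y)^2+C\Lambda^5\E Y$. Hence $Y'/\Phi$ converges in probability to the same integral.

Set $p_\sigma=\kappa_\sigma/\Phi$. Then $y_\sigma=(1+o(1))\hat y_\sigma$ uniformly, and (P1) follows. Sites of $T_K$ have $\tV=xvN+o(N)$ and $p_\sigma=e^{-sN+o(N)}$. So (P2) follows from Lemma~\ref{l:count}(ii) for pairs with $d>2\ell$, and from $|B_{2\ell}|=e^{o(N)}$ for the others.

\paragraph{Step 4: proof of (P3).}
Let $\nu$ be uniform on $\{\tV\ge-\ln\Lambda\}$. W.h.p.\ this set fills a fraction $1-o(1)$ of $\Sigma$, so $\nu\le2\Lambda2^{-N}\sm$. Since the cells are disjoint, \eqref{two}, (T2) and \eqref{kappa} give
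\begin{align*}
\sum_T\kappa_\sigma(f(\sigma)-\nu_\sigma f)^2&\le(1+o(1))\cE_U(f),\\
\sum_T\kappa_\sigma(\nu_\sigma f-\bar f)^2&\le\varepsilon\Lambda^6\cE_{\tV}(f),\\
\sum_T\kappa_\sigma(\bar f-\nu f)^2&\le2\Lambda^7|T|2^{-N}\cE_{\tV}(f).
\end{align*}
W.h.p.\ the last two coefficients are exponentially small. Also $\cE_{\tV}\le2\cE_U$, because $W\ge0$. The triangle inequality in $\ell^2(T,\kappa)$ gives (P3).

\paragraph{Step 5: proof of (P4).}
Let $B$ be the set of sites outside $T$ with $U\ge(\theta-\eta/2)N$. We claim that for some $c'=c'(\eta)>0$, w.h.p.,
\begin{equation}\label{rest}
|B|\le e^{(s-c')N},\qquad\sum_{\sigma:\,U(\sigma)<(\theta-\eta/2)N}e^{U(\sigma)}\le t_Ne^{(s-c')N}.
\end{equation}
The second bound follows from the count after \eqref{J}, condition (A3) and the continuity of $J$. For the first, use \eqref{Wbound} and Lemma~\ref{l:count}(i) in four cases.
\begin{itemize}
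\item Sites of order other than $k$ lose a fixed amount in the exponent, by the uniqueness in (A2).
\item Impure sites of order $k$ also lose a fixed amount. They have either an extra pattern within distance $r$, or an off-center one. In the latter case $k\ge1$, so $\beta>0$, and $\tV\ge(xv+\beta(1-z)-\eta)N$.
\item Pure sites of order $k$ above the window number at most $e^{(s-x\eta)N+o(N)}$.
\item The remaining sites of $B$ carry crowded candidates, and \eqref{crowd} applies.
\end{itemize}

Let $\bar B$ be the union of the components of $\{|U|>\ln\Lambda\}$ that meet $B$, so that $|\bar B|\le\Lambda|B|$. Put $T^0=T\cap\bar B$. Then $\sum_{T^0}p_\sigma\le\Lambda^6|B|/\Phi\to0$. Given $f^*$ and $b$, define
\[
f=\one_{\Sigma\setminus\bar B}\Big(b+\sum_{\sigma\in T}(f^*(\sigma)-b)\psi_\sigma\Big).
\]
This function takes values in $[-1,1]$ and has the required values on $T$. It equals $b$ outside at most $M|T|+|\bar B|=o(2^N)$ sites, so $\nu f=b+o(1)$. It vanishes on $B$, so \eqref{rest} gives $\sum_{\Sigma\setminus T}\pi f^2=o(1)$. Each edge leaving $\bar B$ has conductance at most $\Lambda$. By \eqref{two},
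\[
\cE_U(f)\le(1+o(1))\sum_T\kappa_\sigma(f^*(\sigma)-b)^2+N\Lambda|\bar B|,
\]
and the last term is $o(\Phi)$. This proves (P4). \qed

\end{document}
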